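# Tight Bounds on the Expressive Power of Spectral Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) process the eigenspace projections of a graph matrix. Zhang, Zhao and Maron captured these models by a color refinement test, EPWL. For the adjacency matrix $A$, the Laplacian $L$ and the normalized Laplacian $\hat L$, they proved that EPWL is strictly bounded by the subgraph test PSWL. An exact description was later found for $A$. We replace PSWL by a strictly weaker test and prove that the new common bound is optimal among tests preserved by categorical products. We then determine exactly which homomorphism counts the two Laplacian models can compute. With $\hat L$, the only countable connected patterns are trees, so even triangles cannot be counted. With $L$, they are the 5-cycle and the parallel trees whose paths have length at most two. The three versions of EPWL are pairwise incomparable, which refutes a conjecture of Zhang, Zhao and Maron. Finally, for $k\ge2$ we lower the Weisfeiler–Leman bound on the spectrum of the $k$-th token graph from $2k$ to $2k-2$ and show that this is tight.

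## 1. Introduction

Many GNNs and Graph Transformers use spectral positional encodings. Eigenvectors depend on a choice of basis, so these models often work with eigenspace projections or with distances derived from them. Zhang, Zhao and Maron (2024) unified such models in the Eigenspace Projection GNN (EPNN), whose power is that of the test $\mathsf{EPWL}_M$ for the chosen matrix $M$. Their main result, Theorem 4.3, states that
$$\mathsf{EPWL}_M<\mathsf{PSWL}\qquad\text{for }M\in\{A,L,\hat L\},$$
where $<$ means "strictly less expressive than". They suspected that the Laplacians are strictly stronger than $A$, and they asked for tight bounds on higher-order spectral features.

Gai et al. (2025) settled the case $M=A$: this test counts homomorphisms from exactly the *parallel trees*. Their proof reads powers of $A$ as walk counts. Powers of $L$ and $\hat L$ combine walks with degree-dependent weights, so the proof does not transfer to the matrices on which most positional encodings are based.

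**Current work.** We first introduce *degree-walk refinement* (DWL) and prove
$$\mathsf{EPWL}_M<\mathsf{DWL}<\mathsf{PSWL}\qquad\text{for }M\in\{A,L,\hat L\}.$$
Every common upper bound that is preserved by categorical products is at least as strong as DWL. This applies in particular to every test characterized by homomorphism counts.

We next find the exact counting power of each test. The graph classes in the table are defined in Section 3, and each row strictly contains the one above it.

| Test | Connected patterns counted | A pattern not counted |
|---|---|---|
| $\mathsf{EPWL}_{\hat L}$ | trees | $C_3$ |
| $\mathsf{EPWL}_{L}$ | short parallel trees and $C_5$ | $C_6$ |
| $\mathsf{EPWL}_{A}$ (Gai et al., 2025) | parallel trees | net |
| $\mathsf{DWL}$ | hairy parallel trees | long net |

For counting, the suspected advantage of the Laplacians is therefore reversed. For distinguishing graphs, we show that none of the three matrices dominates another. Finally, we determine the exact Weisfeiler–Leman dimension of token graph spectra. No proof relies on a computer search.

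## 2. Related Work

### 2.1 Expressive power of spectral invariants

**Upper bounds.** Fürer (2010) bounded projection-based invariants by 2-FWL. Rattan and Seppelt (2023) strengthened this through an algebra of equitable matrices. Zhang, Zhao and Maron (2024) added message passing and obtained the bound by PSWL, a test due to Zhang et al. (2023). Our proof that DWL is bounded by PSWL adapts their argument. The strictness and optimality of the intermediate bound are new.

**Walk descriptions.** Arvind et al. (2024) showed that adjacency projections can be replaced by walk counts, and Black et al. (2024) proved related equivalences for Graph Transformers. Flora et al. (2026) separate *truncated* encodings, while describing complete Laplacian projections and complete adjacency walks as equivalent. Theorem 6.1 shows that this equivalence needs the same matrix on both sides. Words in the adjacency and degree matrices, and their relation to caterpillars, also appear in Lu and Li (2026).

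### 2.2 Homomorphism counts and counterexamples

Dvořák (2010) and Dell et al. (2018) characterized the WL hierarchy by homomorphism counts, and Zhang et al. (2024) developed this into a measure for GNNs. We use a product argument of Curticapean et al. (2017) and Seppelt (2024). Kunisky and Sawczuk (2026) apply it to line graphs in the same general way as we do to token graphs.

Our counterexamples modify the parity graphs of Cai et al. (1992) and Fürer (2001). We compare their homomorphism counts by the linear-system method of Roberson (2022). The effect of twin vertices on Laplacian spectra is classical (Merris, 1998; Butler, 2015). The new ingredient is to keep *both* parities at selected vertices and to mark them in a way that cancels in powers of a prescribed matrix.

## 3. Preliminaries

Graphs are finite and simple. Input graphs have no isolated vertices, except in Section 7. We write $D$ for the degree matrix and set $L=D-A$, $\hat A=D^{-1/2}AD^{-1/2}$ and $\hat L=I-\hat A$. Multisets are written $\{\!\{\cdot\}\!\}$.

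**Color refinement.** For an invariant $c$ of vertex pairs, the test $\mathsf{WL}[c]$ starts from a constant coloring and iterates
$$\chi^{(l+1)}(u)=\big(\chi^{(l)}(u),\{\!\{(\chi^{(l)}(v),c(u,v)):v\in V_G\}\!\}\big).$$
Two graphs are *equivalent* under the test if their color multisets agree in every round. For a symmetric graph matrix with spectral decomposition $M=\sum_\lambda\lambda P_\lambda$, the test $\mathsf{EPWL}_M$ uses $c(u,v)=\{\!\{(\lambda,P_\lambda(u,v))\}\!\}_\lambda$.

PSWL colors pairs. It starts from $\psi^{(0)}(u,v)=[u=v]$ and iterates
$$\psi^{(l+1)}(u,v)=\big(\psi^{(l)}(u,v),\psi^{(l)}(v,v),\{\!\{(\psi^{(l)}(u,w),\mathsf{atp}(v,w)):w\in V_G\}\!\}\big),$$
where $\mathsf{atp}$ records equality and adjacency. The colors are pooled over $v$ and then over $u$.

For tests $\mathsf X$ and $\mathsf Y$, we write $\mathsf X\le\mathsf Y$ if $\mathsf Y$-equivalent graphs are always $\mathsf X$-equivalent. We write $\mathsf X<\mathsf Y$ if, in addition, the converse fails.

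**Counting.** A test *determines* a graph parameter if equivalent graphs have equal values. It *counts* $F$ if it determines $\hom(F,\cdot)$. Let $\mathcal F(\mathsf X)$ be the class of connected graphs counted by $\mathsf X$.

A test is *product-stable* if equivalence of $G$ and $H$ implies equivalence of the categorical products $G\times K$ and $H\times K$ for every input graph $K$. Every test characterized by a family of homomorphism counts is product-stable, because $\hom(F,G\times K)=\hom(F,G)\hom(F,K)$.

**Parallel trees.** A *bundle* is a nonempty union of internally disjoint paths with the same two ends. A *parallel tree* is obtained from a tree, its *skeleton*, by replacing each edge with a bundle (Gai et al., 2025). We call it *short* if this can be done using paths of length at most two. A *hairy parallel tree* is a parallel tree with any number of new leaves attached to its vertices. The *net* is a triangle with a leaf at each corner. The *long net* has a pendant path of length two at each corner instead.

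## 4. Degree-Walk Refinement

Define
$$\delta(u,v)=\big(W(u,v)\big)_W,\qquad \mathsf{DWL}=\mathsf{WL}[\delta],$$
where $W$ ranges over all words in $A$ and $D$, including the empty word $I$. The feature $\delta(u,v)$ records the walks from $u$ to $v$ together with the degrees they visit.

### 4.1 Expressive power of DWL

Our first result sharpens the bound by PSWL.

**Theorem 4.1.** *For every $M\in\{A,L,\hat L\}$, we have $\mathsf{EPWL}_M<\mathsf{DWL}<\mathsf{PSWL}$.*

The proof is in Appendix A.3. It gives $\mathsf{EPWL}_M\le\mathsf{DWL}$ for every symmetric matrix built from $A$ and functions of $D$ by sums and products.

### 4.2 Optimality of the bound

**Theorem 4.2.**

*(a) Two graphs are DWL-equivalent if and only if they have equal homomorphism counts from all hairy parallel trees. In particular, DWL is product-stable.*

*(b) If $\mathsf X$ is product-stable and $\mathsf{EPWL}_L\le\mathsf X$, then $\mathsf{DWL}\le\mathsf X$.*

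Thus DWL is the least product-stable test that bounds all three versions of EPWL. The proof is in Appendix A.4. For each hairy parallel tree, we find a signed sum of homomorphism counts that involves this pattern and is determined by $\mathsf{EPWL}_L$. Counting bridges shows that the coefficient of the pattern cannot cancel.

## 5. Counting Power of EPNN

We now describe what each individual matrix can count.

**Theorem 5.1.**

*(a) $\mathcal F(\mathsf{EPWL}_{\hat L})$ is the class of trees.*

*(b) $\mathcal F(\mathsf{EPWL}_{L})$ consists of the short parallel trees and $C_5$.*

*(c) $\mathcal F(\mathsf{DWL})$ is the class of hairy parallel trees.*

The proof is in Appendix A.6. All the negative statements come from one construction, which also recovers the result of Gai et al. (2025) that $\mathcal F(\mathsf{EPWL}_A)$ is the class of parallel trees. For $\hat L$, the key fact is that $m$ twins of degree $d$ contribute the weight $m/d$ to a walk passing through them. Doubling both numbers preserves this weight but changes homomorphism counts. For $L$, the key fact is that edges between twins have no effect on vectors that are constant on those twins.

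**Implications.** The theorem also restricts ordinary subgraph counts.

**Corollary 5.2.** *For a connected graph $F$ with at least one edge, $\mathsf{EPWL}_{\hat L}$ determines the number of subgraphs isomorphic to $F$ if and only if $F$ is a star. The test $\mathsf{EPWL}_L$ determines the numbers of 3-, 4- and 5-cycles, but not the number of 6-cycles.*

By comparison, $\mathsf{EPWL}_A$ determines the numbers of cycles up to length seven (Gai et al., 2025).

Zhang, Zhao and Maron (2024, Theorem 5.1) proved that $\mathsf{WL}[d]\le\mathsf{EPWL}_{\hat L}$ when $d$ is the shortest-path, resistance or PageRank distance. Part (a) therefore gives the following.

**Corollary 5.3.** *For these distances, neither $\mathsf{WL}[d]$ nor any Graph Transformer bounded by it counts a connected pattern that contains a cycle.*

## 6. Comparing Graph Matrices

The counting classes form a chain, but the tests themselves do not.

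**Theorem 6.1.** *For each $M\in\{A,L,\hat L\}$, there are two graphs that are equivalent under $\mathsf{EPWL}_M$ and are distinguished by each of the other two versions of EPWL. They can be chosen with 15, 24 and 36 vertices, respectively.*

The proof is in Appendix A.7. In particular, neither Laplacian version is at least as expressive as the adjacency version.

**Corollary 6.2.** *No family of connected patterns characterizes $\mathsf{EPWL}_L$ or $\mathsf{EPWL}_{\hat L}$ by homomorphism counts.*

Indeed, such a family would consist of parallel trees by Theorem 5.1. The test would then be bounded by $\mathsf{EPWL}_A$, contrary to Theorem 6.1.

## 7. Extending to Higher-Order Spectra

The *token graph* $G^{\{k\}}$ has the $k$-subsets of $V_G$ as vertices. Two subsets are adjacent when their symmetric difference is an edge of $G$. Its adjacency spectrum is determined by the $2k$-dimensional folklore test, $2k$-FWL (Alzaga et al., 2010; see also Barghi and Ponomarenko, 2009). Audenaert et al. (2007) showed that strongly regular graphs with equal parameters have cospectral second token graphs. We determine the exact dimension for every $k\ge2$.

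**Theorem 7.1.** *For $k\ge2$, the adjacency spectrum of $G^{\{k\}}$ is determined by $(2k-2)$-FWL and is not determined by $(2k-3)$-FWL.*

The proof, in Appendix A.8, expands the spectral moments into homomorphism counts and finds the largest treewidth that survives cancellation.

## 8. Conclusion

We obtained the optimal product-stable common bound for the three standard versions of EPWL, their exact counting power, and all comparisons between them. The choice of matrix has a large effect: with the normalized Laplacian, spectral information adds no countable connected pattern to those of message passing.

**Open questions.** Theorem 4.2(b) relies on $L$. We do not know whether DWL is also the least homomorphism-characterized bound for $\hat L$ alone. Theorem 7.1 concerns eigenvalues only, and we have not determined the counting power of refinement with Laplacian projections of token graphs.

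## References

- A. Alzaga, R. Iglesias, R. Pignol. Spectra of symmetric powers of graphs and the Weisfeiler–Lehman refinements. *J. Combin. Theory B*, 2010.
- V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.
- K. Audenaert, C. Godsil, G. Royle, T. Rudolph. Symmetric squares of graphs. *J. Combin. Theory B*, 2007.
- A. R. Barghi, I. Ponomarenko. Non-isomorphic graphs with cospectral symmetric powers. *Electron. J. Combin.*, 2009.
- M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. *ICML*, 2024.
- S. Butler. Using twins and scaling to construct cospectral graphs for the normalized Laplacian. *Electron. J. Linear Algebra*, 2015.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
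- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
- M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- M. Fürer. On the power of combinatorial and spectral invariants. *Linear Algebra Appl.*, 2010.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. arXiv:2111.11313, 2021.
- D. Kunisky, H. Sawczuk. Transfer of Weisfeiler–Leman equivalence under graph operations. arXiv:2611.05366, 2026.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
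- Z. Lu, P. Li. Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494, 2026.
- R. Merris. Laplacian graph eigenvectors. *Linear Algebra Appl.*, 1998.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. *STACS*, 2024.
- G. Rattan, T. Seppelt. Weisfeiler–Leman and graph spectra. *SODA*, 2023.
- D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv preprint, 2022.
- G.-C. Rota. On the foundations of combinatorial theory I. *Z. Wahrscheinlichkeitstheorie*, 1964.
- T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *Inform. and Comput.*, 2024.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler–Lehman tests. *ICML*, 2023.
- B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler–Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.
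- B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

## A. Proofs

Appendices A.1 and A.2 collect standard tools. Appendices A.3 and A.4 treat the upper bound. Appendix A.5 builds the counterexamples used in A.6 and A.7, and A.8 treats token graphs. The strictness in Theorem 4.1 uses A.6, which does not depend on that theorem.

### A.1 Preliminary

When we compare graphs $G$ and $H$, "determines" always refers to one function that is valid in both graphs.

**Lemma A.1.** *The graphs $G,H$ are $\mathsf{WL}[c]$-equivalent if and only if there is a vertex coloring $\tau$, with the same color multiset in both graphs, such that $\tau(u)$ determines $\{\!\{(\tau(v),c(u,v))\}\!\}_v$.*

*Consequently, suppose that $c$ determines adjacency and that $(\deg u,c(u,v),\deg v)$ determines $c'(u,v)$. Then $\mathsf{WL}[c]$-equivalence implies $\mathsf{WL}[c']$-equivalence.*

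*Proof.* Such a coloring determines every $\chi^{(l)}$, by induction on $l$. Conversely, take $\tau=\chi^{(l)}$ once the partition of $V_G\sqcup V_H$ is stable. If $c$ determines adjacency, this $\tau$ determines degrees, so it also satisfies the condition for $c'$. ∎

Let $\mathcal W$ be a family of graph matrices. Take a rooted tree $T$, and assign to each parent–child edge $pq$ a finite list $\mathcal W_{pq}$ of members of $\mathcal W$. The associated *$\mathcal W$-sum* is
$$Z(G)=\sum_{\varphi:V_T\to V_G}\ \prod_{pq}\ \prod_{W\in\mathcal W_{pq}}W(\varphi(p),\varphi(q)).$$
The next lemma is the weighted form of the tree theorem of Dvořák (2010). Its proof follows the algebraic approach of Grohe et al. (2021).

**Lemma A.2.** *Let $c(u,v)=(W(u,v))_{W\in\mathcal W}$. Two graphs are $\mathsf{WL}[c]$-equivalent if and only if all their $\mathcal W$-sums agree.*

*Proof.* Fixing the image of the root turns a $\mathcal W$-sum into a function on $V_G\sqcup V_H$. Let $\mathcal A_l$ be the span of these functions over trees of depth at most $l$. Gluing at roots shows that $\mathcal A_l$ is a unital algebra. We claim that it consists of all functions of $\chi^{(l)}$. This is clear for $l=0$.

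The algebra $\mathcal A_{l+1}$ contains $\mathcal A_l$. It is generated by the functions $u\mapsto\sum_v f(u,v)g(v)$, where $g\in\mathcal A_l$ and $f$ is a polynomial in the entries $W(u,v)$. There are finitely many vertex pairs, so by interpolation $f$ can be any function of $c$. Hence $\mathcal A_{l+1}$ separates exactly the vertices that $\chi^{(l+1)}$ separates. A unital algebra of functions on a finite set contains the indicator of each class it induces, which proves the claim. Summing over the root gives the lemma. ∎

**Lemma A.3** (Curticapean et al., 2017; Seppelt, 2024). *Suppose that a product-stable test determines a finite sum $\sum_i c_i\hom(F_i,\cdot)$, where the $F_i$ are pairwise non-isomorphic and all $c_i\ne0$. Assume that no $F_i$ has an isolated vertex, or that inputs may have isolated vertices. Then the test counts every $F_i$.*

*Proof.* For equivalent graphs $G,H$ and every $K$,
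$$\sum_i c_i\big(\hom(F_i,G)-\hom(F_i,H)\big)\hom(F_i,K)=0.$$
The functions $\hom(F_i,\cdot)$ are linearly independent (Lovász, 2012), so every coefficient vanishes. If no $F_i$ has an isolated vertex, deleting the isolated vertices of $K$ changes none of these functions. ∎

### A.2 Basic results

**Lemma A.4** (cf. Arvind et al., 2024; Black et al., 2024). *Let $\omega^M(u,v)=(M^\ell(u,v))_{\ell\ge0}$. The tests $\mathsf{EPWL}_M$ and $\mathsf{WL}[\omega^M]$ distinguish the same pairs of graphs.*

*Proof.* The projection feature determines $\omega^M$, since $M^\ell=\sum_\lambda\lambda^\ell P_\lambda$. Conversely, $\mathsf{WL}[\omega^M]$-equivalent graphs have equal traces $\operatorname{tr}M^\ell$, and hence equal spectra. Each $P_\lambda$ is then the same interpolation polynomial in $M$ for both graphs. ∎

For $M=\hat L$, we may equally use the powers of $\hat A$.

**Lemma A.5.** *Let $R=A^3-ADA$. The test $\mathsf{EPWL}_L$ determines all $\mathcal W$-sums for $\mathcal W=\{L^\ell:\ell\ge0\}\cup\{A,A^2,R\}$.*

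*Proof.* We have
$$A^2=L^2-D^2+DA+AD,$$
$$R=-L^3+D^3-(D^2A+DAD+AD^2)+DA^2+A^2D.$$
Thus $\omega^L(u,v)$ and the two end degrees determine the $(u,v)$ entries of $A$, $A^2$ and $R$. Apply Lemmas A.1, A.2 and A.4. ∎

Let $B$ be a 2-connected block of a connected graph $F$. A *pole* of $B$ is a vertex of $B$ that has degree at least three in $B$ or is a cut vertex of $F$.

**Lemma A.6.** *A 2-connected block with at most two poles is a bundle between any two vertices that include its poles. A connected graph is a parallel tree if and only if each of its 2-connected blocks has at most two poles.*

*Proof.* All vertices other than the chosen two have degree two in the block. The block therefore splits into paths and cycles ending at the chosen vertices, and 2-connectivity excludes the cycles. If every such block has at most two poles, replace each by an edge between its chosen vertices. Together with the bridges, these edges form a skeleton.

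Conversely, each 2-connected block of a parallel tree is one of its bundles, and only the two ends can be poles. ∎

### A.3 Proof of Theorem 4.1

**The first bound.** Given $G$ and $H$, choose a polynomial $p$ with $p(d)=d^{-1/2}$ for every degree $d$ that occurs. In both graphs, $\hat L=I-p(D)Ap(D)$. Hence $\delta$ determines $\omega^M$ for each of the three matrices. Lemmas A.1 and A.4 give $\mathsf{EPWL}_M\le\mathsf{DWL}$.

**The second bound.** Let $G,H$ be PSWL-equivalent, and let $\psi$ be their jointly stable coloring. The identities
$$(WA)(u,v)=\sum_{w\sim v}W(u,w),\qquad (WD)(u,v)=W(u,v)\deg v$$
show, by induction on words, that $\psi$ determines $\delta$.

Put $\tau(u)=\psi(u,u)$. Its color multisets agree in the two graphs. Moreover, $\tau(u)$ determines $\{\!\{\psi(u,v)\}\!\}_v$, and $\psi(u,v)$ determines $\tau(v)$. By Lemma A.1, the graphs are DWL-equivalent.

**Strictness.** The net is a hairy parallel tree, but its triangle has three poles. By Appendix A.6, DWL counts the net and no version of EPWL does.

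The long net is not a hairy parallel tree, because its triangle keeps three poles when any of its leaves are deleted. So DWL does not count it. With $f=A^2\mathbf 1$, its homomorphism count is
$$\sum_u f(u)\sum_v A(u,v)f(v)\sum_{w\sim v}A(u,w)f(w).$$
The color $\tau(w)$ determines $f(w)$. Hence $\psi(u,v)$ determines the summand indexed by $v$, and $\tau(u)$ determines the summand indexed by $u$. Therefore PSWL counts the long net. ∎

### A.4 Proof of Theorem 4.2

**(a)** Consider a word $W=D^{h_0}AD^{h_1}\cdots AD^{h_j}$. The entry $W(u,v)$ counts homomorphisms from a caterpillar that send the ends of its spine to $u$ and $v$. The spine has length $j$, and its $i$-th vertex carries $h_i$ leaves. So the count of every hairy parallel tree is a $\mathcal W$-sum, where $\mathcal W$ is the set of all words.

Conversely, a $\mathcal W$-sum counts homomorphisms from the multigraph obtained by substituting these caterpillars into the tree. An empty list makes the sum factor. A word with $j=0$ identifies the ends of its tree edge and closes up the other spines on that edge. There are three possibilities for a closed spine:

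- A spine of length one becomes a loop, and the sum is zero.
- A spine of length two becomes a doubled edge to a new skeleton vertex.
- A longer spine becomes a bundle of two paths to a new skeleton vertex.

Repeated edges can be merged. Every $\mathcal W$-sum is therefore zero or a product of counts of hairy parallel trees. Lemma A.2 gives (a).

**(b)** Let $F$ be a hairy parallel tree with at least one edge; the case $K_1$ is immediate. Enlarge its skeleton so that every bundle is a single edge or has at least two paths. Also absorb into the skeleton every leaf attached to a skeleton vertex.

Define a sum $Z$ on this skeleton as follows. A single edge receives the factor $A$. Each path $P$ in any other bundle receives the factor $(A-D)^{\ell_P}$, where $\ell_P$ is the length of $P$ plus the number of leaves at its inner vertices. By Lemma A.5, $\mathsf{EPWL}_L$ determines $Z$. Hence so does $\mathsf X$.

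Expand the powers into words. Each term is the homomorphism count of a connected multigraph with exactly $|E_F|$ edges. Its sign is $(-1)^h$, where $h$ is the total number of letters $D$. At least one term is $F$ itself. Terms with loops vanish. A loopless term whose underlying simple graph is isomorphic to $F$ has no repeated edge, by the edge count.

In every term, the bridges are exactly the single-edge factors and the leaves created by letters $D$. Indeed, in a bundle with at least two paths, either all spines join two distinct ends or every nonempty spine is closed. In both cases each spine edge lies on a cycle.

It follows that all terms isomorphic to $F$ have the same value of $h$, and so the same sign. The coefficient of $\hom(F,\cdot)$ in $Z$ is therefore nonzero. By Lemma A.3, $\mathsf X$ counts $F$. Part (a) now gives $\mathsf{DWL}\le\mathsf X$. ∎

### A.5 Counterexamples

**Frames.** Let $B$ be a 2-connected graph with a set $S$ of *soft* vertices. A vertex is *special* if it is soft or has degree at least three. We call $(B,S)$ a *frame* if it has at least three special vertices.

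A *thread* is a path with special ends and no special inner vertex. By 2-connectivity, the threads partition $E_B$ and each has two distinct ends. Let $\Theta(v)$ be the set of threads containing $v$. Its size is $\deg_B v\ge2$ if $v$ is special, and one otherwise. In a frame,
$$v\text{ special and }u\ne v\quad\Longrightarrow\quad\Theta(v)\not\subseteq\Theta(u).\tag{1}$$
For non-special $u$, this follows from the sizes. For special $u$, containment would mean that all threads at $v$ end at $u$. Then $u$ would separate $v$ from a third special vertex.

**The graphs $G_0$ and $G_1$.** Fix a frame, a special vertex $v^*$ and an integer $N\ge1$. For $t\in\mathbb F_2$ and $x\in\mathbb F_2^{\Theta(v)}$, define the parity
$$p_t(v,x)=\begin{cases}t\,[v=v^*]+\sum_{\theta\in\Theta(v)}x_\theta& \text{if }v\text{ is special},\\0&\text{otherwise.}\end{cases}$$
The graph $G_t$ is built in three steps.

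1. Create *modules* over each vertex $v$. If $v\notin S$, each $x$ with $p_t(v,x)=0$ gives a one-vertex module. If $v\in S$, every $x$ gives a module isomorphic to $Q_{p_t(v,x)}$. We call $x$ the *state* of the module. The modules over $v$ of parity $p$ form the *cell* $C_{v,p}$.
2. For each edge $uv$ of $B$, lying in a thread $\theta$, completely join the modules $(u,x)$ and $(v,y)$ whenever $x_\theta=y_\theta$.
3. For each $v\in S$, add a clique $U_{v,0}$ and an independent set $U_{v,1}$ of *hubs*. Completely join $U_{v,p}$ to $C_{v,p}$.

Within a cell, each coordinate $x_\theta$ takes its two values equally often. So step 2 gives every vertex over $v$ exactly $e_v$ neighbors, where $e_v$ is half the number of module vertices over the neighbors of $v$. We use four choices of parameters, with $\overline K_N$ denoting the edgeless graph.

| Type | $Q_0$ | $Q_1$ | size of $U_{v,0}$ | size of $U_{v,1}$ |
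|---|---|---|---|---|
| $A$ | $K_1$ | $K_1$ | $N$ | $0$ |
| $L$ | $K_N$ | $\overline K_N$ | $0$ | $0$ |
| $\hat L$ | $\overline K_{2N}$ | $\overline K_N$ | $e_v$ | $0$ |
| DWL | $K_1$ | $K_1$ | $N$ | $N$ |

Regard each hub as a module and a cell by itself. Let $\tau(a)$ be the name of the cell of $a$. Degrees are constant on cells. Neither these degrees nor the cell sizes depend on $t$.

For $a$ in a module $(v,x)$ and $\theta\in\Theta(v)$, put $s_\theta(a)=(-1)^{x_\theta}$. In all other cases, including hubs, put $s_\theta(a)=0$. Define
$$\pi(a,b)=\big(\tau(a),\ \tau(b),\ [a=b],\ (s_\theta(a)s_\theta(b))_\theta\big).$$

**Lemma A.7.** *In $G_0$ and $G_1$, the color $\tau(a)$ determines $\{\!\{\pi(a,b)\}\!\}_b$.*

*Proof.* Let $b$ range over one cell. The claim is immediate if $a$ or $b$ is a hub. Otherwise, let $a$ lie in the module $(u,x)$ and $b$ in the module $(v,y)$.

Suppose that $u\ne v$. If $v$ is not special, then $y$ is unconstrained. If $v$ is special, its parity constraint involves a coordinate outside $\Theta(u)$, by (1). In both cases $y$ is uniform on $\Theta(u)\cap\Theta(v)$. So the vector of nonzero sign products is uniform, whatever $x$ and $t$ are.

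Suppose that $u=v$. If $v$ is not special, then $x+y$ ranges over $\mathbb F_2$. If $v$ is special, then $x+y$ ranges over all vectors whose coordinate sum is the sum of the two cell parities. Each value accounts for one full module. Finally, $b=a$ occurs exactly once, in the cell of $a$ and with $x+y=0$. ∎

Write $A=A_{\rm in}+A_{\rm out}$, where $A_{\rm in}$ contains the edges inside modules. Call a matrix $\Lambda$, given on both graphs, *local* if it is block diagonal over modules with blocks $\alpha I+\beta J$. Here $J$ is the all-ones matrix, and $\alpha,\beta$ depend only on the cell, not on $t$. The *mass* of a module is the sum of the entries of its block. A local matrix is *balanced* if, for each soft $v$, all modules over $v$ have the same mass.

**Lemma A.8.** *Let $\Lambda_0,\dots,\Lambda_\ell$ be local, and let $\Lambda_1,\dots,\Lambda_{\ell-1}$ be balanced. In $G_0$ and $G_1$, the value $\pi(a,b)$ determines the $(a,b)$ entry of*
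$$\Lambda_0A_{\rm out}\Lambda_1A_{\rm out}\cdots A_{\rm out}\Lambda_\ell.$$

*Proof.* For $\ell=0$, note that $\pi(a,b)$ determines whether $a=b$ and whether $a,b$ share a module.

Let $\ell\ge1$. Form a matrix $Y$ with two kinds of columns: the indicators $\mathbf 1_C$ of the cells, and the vectors $y_{\theta,v}$ for $\theta\in\Theta(v)$. The vector $y_{\theta,v}$ equals $s_\theta$ on the modules over $v$ and is zero elsewhere. Group the columns into one block for all cells and one block for each thread.

Over an edge of a thread $\theta$, the adjacency entries are $\frac12(1+s_\theta(a)s_\theta(b))$. Adjacency to a hub depends only on cells. Hence
$$A_{\rm out}=Y\Xi Y^\top,$$
where $\Xi$ is block diagonal and independent of $t$.

We claim that $Y^\top\Lambda Y$ has the same two properties whenever $\Lambda$ is balanced. Columns of $Y$ are constant on modules. Each entry of $Y^\top\Lambda Y$ is thus a sum, over modules, of the mass times the values of two columns. The diagonal entries do not depend on $t$, and columns with disjoint supports give zero. The remaining entries also vanish:

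- We have $\mathbf 1_C^\top\Lambda y_{\theta,v}=0$, because $x_\theta$ is uniform in each cell.
- If $\theta\ne\theta'$ and $v$ is soft, then $y_{\theta,v}^\top\Lambda y_{\theta',v}=0$, because all states occur with the same mass.
- If $\theta\ne\theta'$ and $v$ is not soft, then $|\Theta(v)|\ge3$. So $(x_\theta,x_{\theta'})$ is uniform under the parity constraint, and this entry is again zero.

The product in the lemma therefore equals $(\Lambda_0Y)\Xi'(\Lambda_\ell Y)^\top$, with $\Xi'$ block diagonal and independent of $t$. Multiplying $Y$ by a local matrix scales row $a$ by a function of $\tau(a)$. Hence the required entry has the form
$$\alpha(\tau(a),\tau(b))+\sum_\theta\beta_\theta(\tau(a),\tau(b))\,s_\theta(a)s_\theta(b),$$
with coefficients independent of $t$. ∎

**Proposition A.9.** *The graphs $G_0,G_1$ of type $M\in\{A,L,\hat L\}$ are $\mathsf{EPWL}_M$-equivalent. Those of type DWL are DWL-equivalent.*

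*Proof.* By Lemmas A.1, A.4 and A.7, it suffices to show that $\pi$ determines the relevant powers or words. We apply Lemma A.8 in each case, noting that $A_{\rm in}=0$ except in type $L$.

- **Type $A$.** The identity matrix is balanced.
- **Type DWL.** All vertices over a soft $v$ have degree $e_v+N$, so every $D^j$ is balanced.
- **Type $L$.** Expand the powers of $L=(D-A_{\rm in})-A_{\rm out}$. For $j\ge0$, the matrix $(D-A_{\rm in})^j$ is local and has mass $Ne_v^j$ on every module over a soft $v$.
- **Type $\hat L$.** For $\ell\ge1$, we have $\hat A^\ell=D^{-1/2}AD^{-1}A\cdots AD^{-1/2}$. The two masses of $D^{-1}$ over a soft $v$ are $2N/(2e_v)$ and $N/e_v$, which are equal. ∎

**Comparing homomorphism counts.** We describe each vertex of $G_t$ by a *slot* and a value.

- The *core slot* $(v,i)$ consists of the $i$-th vertices of the modules over $v$. Its value is the state $x$. The value must satisfy $p_t(v,x)=0$ if $v\notin S$ or $i>|V_{Q_1}|$, and is otherwise free.
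- The $j$-th *hub slot* at $v$ consists of the $j$-th vertices of the sets $U_{v,p}$. Its value is $p$. The value is free in type DWL and is zero in types $A$ and $\hat L$.

Edges occur only between the following *compatible* pairs of slots, and exactly under the stated conditions.

| Slots | Condition for adjacency |
|---|---|
| core slots over the ends of an edge in thread $\theta$ | $x_\theta=y_\theta$ |
| distinct core slots over one soft $v$, in type $L$ | $x=y$ and $p_t(v,x)=0$ |
| a core slot and a hub slot at $v$ | $p_t(v,x)=p$ |
| distinct hub slots at $v$ | $p=p'=0$ |

Assign slots to the vertices of a pattern $F$ so that adjacent vertices receive compatible slots. The homomorphisms $F\to G_t$ with this assignment are the solutions of a linear system over $\mathbb F_2$.

Call the assignment *obstructing* if every solution yields states $x^v$, for $v\in V_B$, that all have parity zero and satisfy $x^u_\theta=x^v_\theta$ for every edge $uv$ of every thread $\theta$.

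**Lemma A.10.** *If $F$ has an obstructing assignment, then $\hom(F,G_0)>\hom(F,G_1)$.*

*Proof.* For each assignment, the systems for $t=0$ and $t=1$ have the same coefficient matrix, and the first is homogeneous. So the first has a solution, and the second has either equally many solutions or none.

For an obstructing assignment, add the parity equations at all special vertices. Each thread contributes the same bit at its two ends, so the sum reads $t=0$. The system for $t=1$ therefore has no solution. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.2

**Patterns that are counted.** The feature $\omega^{\hat L}$ determines adjacency, so $\mathsf{EPWL}_{\hat L}$ counts trees. Lemmas A.2 and A.4 show that $\mathsf{EPWL}_A$ counts parallel trees, and Theorem 4.2(a) covers DWL. By Lemma A.5, $\mathsf{EPWL}_L$ counts short parallel trees. It also counts $C_5$, because
$$\hom(C_5,G)=\sum_{u,v}A^2(u,v)R(u,v)+\operatorname{tr}(DA^4).$$
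The last term counts a 4-cycle with one leaf, which is a short parallel tree.

**Patterns that are not counted.** Let $F$ be connected and outside the class in question, and take $N=|V_F|$. By Proposition A.9 and Lemma A.10, it suffices to find a frame and an obstructing assignment.

For a 2-connected block $B$ of $F$ and $v\in V_B$, let $F_v$ be the component of $F-E_B$ that contains $v$. These components partition $V_F$.

*Type $\hat L$.* Since $F$ has a cycle, it has a 2-connected block $B$. Take $S=V_B$. Assign each $v\in V_B$ to the core slot $(v,2N)$, which forces parity zero. Assign the other vertices of $F_v$ to distinct hub slots at $v$. There are enough of these because $e_v\ge N$. This assignment is obstructing.

*Type $A$.* By Lemma A.6, some block $B$ has at least three poles. Let $S$ be the set of cut vertices of $F$ in $B$. Assign each $v\in V_B$ to its core slot, and the other vertices of $F_v$ to distinct hub slots at $v$. Every soft vertex has a neighbor in a hub slot, which forces parity zero.

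*Type DWL.* Delete the leaves of $F$ to obtain $F'$, which is not a parallel tree. Choose a block $B$ of $F'$ with at least three poles; it is also a block of $F$. Let $S$ be the set of cut vertices of $F'$ in $B$. Assign each $v\in V_B$ to its core slot.

If $v\notin S$, the other vertices of $F_v$ are leaves at $v$. Assign them to the core slot of a neighbor of $v$ in $B$. If $v\in S$, assign the other vertices of $F_v$ to distinct hub slots at $v$. In this case $F_v$ contains a path $v,w,w'$. The edge $ww'$ forces the value of $w$ to be zero, and the edge $vw$ then forces parity zero at $v$.

*Type $L$.* Suppose that $V_F$ can be partitioned into connected parts whose contraction is a frame, with the parts of size at least two as its soft vertices. Assign the vertices of each part to distinct core slots over that part. The edges inside a soft part force a common state of parity zero, so the assignment is obstructing.

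It remains to find such a partition. Since $F$ is not a short parallel tree, some 2-connected block $B_0$ cannot be written as a bundle of paths of length at most two whose ends include all its poles. Contract each $F_v$, for $v\in V_{B_0}$. The special vertices are now exactly the poles. There are four cases.

- **At least three poles.** We already have a frame.
- **Two poles.** The block is a bundle between them and contains a path of length at least three. Contract an edge between two inner vertices of that path.
- **One pole.** A 2-connected graph other than a cycle has at least two vertices of degree at least three. So the block is a cycle, and its length is at least five. Contract two disjoint edges that avoid the pole.
- **No pole.** Then $F=B_0$ is a cycle. Its length is at least six, since $F\ne C_5$. Contract three disjoint edges.

In every case, the result is 2-connected and has at least three special vertices. This proves Theorem 5.1. ∎

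**Proof of Corollary 5.2.** The number of copies of $F$ is a linear combination of the homomorphism counts of all loopless quotients of $F$, with nonzero coefficients (Curticapean et al., 2017).

Since $\hat A_{G\times K}=\hat A_G\otimes\hat A_K$, all $\{\hat A^\ell\}$-sums are multiplicative under products. So $\mathsf{EPWL}_{\hat L}$ is product-stable. By Lemma A.3, it can determine the number of copies of $F$ only if every loopless quotient of $F$ is a tree. A tree that is not a star contains a path with three edges, and identifying the ends of that path creates a triangle. Hence $F$ must be a star. Conversely, the degree sequence determines the number of stars.

The proper loopless quotients of $C_3,\dots,C_6$ are the 4-cycle with a leaf, two triangles sharing a vertex, and connected graphs on at most four vertices. The graph $K_4$ does not occur, since it has six edges and is not Eulerian. All the others are short parallel trees. Thus, for $3\le j\le6$, $\mathsf{EPWL}_L$ determines the number of $j$-cycles exactly when it counts $C_j$. ∎

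### A.7 Proof of Theorem 6.1

Take $B=K_3$ with all three vertices soft. Use $N=1$ in types $A$ and $\hat L$, and $N=2$ in type $L$.

| Type | Vertices | Module sizes for $p=0,1$ | Degrees for $p=0,1$ |
|---|---|---|---|
| $A$ | 15 | 1, 1 | 5, 4 |
| $L$ | 24 | 2, 2 | 9, 8 |
| $\hat L$ | 36 | 2, 1 | 12, 6 |

Proposition A.9 gives the three equivalences.

For a function $w$, let $\Delta_w(G)$ be the sum of $w(\deg a)w(\deg b)w(\deg c)$ over all triangles $\{a,b,c\}$. Let $m_p$ and $d_p$ be the module size and degree for parity $p$. We claim that
$$\Delta_w(G_0)-\Delta_w(G_1)=2\big(m_0w(d_0)-m_1w(d_1)\big)^3.\tag{2}$$
The subgraphs of $G_0$ and $G_1$ over any two base vertices, including their hubs, are isomorphic by a cell-preserving map. If $v^*$ is one of the two, flip its coordinate on the edge to the third vertex; otherwise use the identity. So only triangles that meet modules over all three base vertices contribute to the difference. Their states are specified by one bit for each edge of $B$. The resulting parity vector runs twice through the vectors of $\mathbb F_2^3$ with coordinate sum $t$. This gives (2).

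**Type $\hat L$.** Taking $w=1$ shows that the numbers of triangles differ by two. Both $\mathsf{EPWL}_A$ and $\mathsf{EPWL}_L$ count triangles.

**Type $L$.** Taking $w(d)=1/d$ shows that $\operatorname{tr}\hat A^3=6\Delta_w$ differs, so $\mathsf{EPWL}_{\hat L}$ distinguishes the graphs. Partitioning the vertices of $C_6$ into three adjacent pairs gives an obstructing assignment. Hence $\operatorname{tr}A^6$ differs, and $\mathsf{EPWL}_A$ distinguishes them too.

**Type $A$.** Again (2) shows that $\operatorname{tr}\hat A^3$ differs. For the Laplacian, Lemma A.5 shows that $\mathsf{EPWL}_L$ determines
$$\sum_{u,v}\deg(u)\deg(v)A(u,v)R(u,v)=\hom(F_4,G)-\hom(\mathrm{net},G),$$
where $F_4$ is a 4-cycle with leaves at two adjacent vertices. The first count agrees on the two graphs, because $F_4$ is a parallel tree. The second equals $6\Delta_w$ for $w(d)=d$, and differs by 12. ∎

### A.8 Proof of Theorem 7.1

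We use two known results. First, $j$-FWL equivalence is equality of homomorphism counts from all graphs of treewidth at most $j$ (Dvořák, 2010; Dell et al., 2018). Second, $j$-FWL counts no graph of larger treewidth (Neuen, 2024).

**Expanding the moments.** A closed walk of length $\ell\ge1$ in $G^{\{k\}}$ moves $k$ tokens on $G$, one in each step. Number the tokens at the start. The *scheme* of the walk records which token moves in each step, and the permutation that relates the final placement to the initial one. We consider only schemes that occur in some graph.

Use this permutation to make time cyclic. A *stay* is a maximal period during which a token does not move. Exactly $k$ stays are alive at each time. There are $\ell+r$ stays in total, where $r$ is the number of tokens that never move.

Let $\Gamma$ be the multigraph on the stays in which each step joins the stay it ends to the stay it begins. Two stays *overlap* if they are alive at a common time. The numbered walks with a given scheme are exactly the homomorphisms $\Gamma\to G$ that give distinct values to overlapping stays. Möbius inversion therefore gives
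$$k!\,\operatorname{tr}A(G^{\{k\}})^\ell=\sum_{\text{schemes}}\ \sum_\rho\mu(\rho)\hom(\Gamma/\rho,G).\tag{3}$$
Here $\rho$ ranges over the partitions of the stays into classes that are connected under overlap. The coefficient $\mu(\rho)$ is a Möbius value of a bond lattice. It is nonzero and has sign $(-1)^{\ell+r-|\rho|}$ (Rota, 1964).

**Lemma A.11.** *Every loopless $\Gamma/\rho$ has treewidth at most $2k-2$. If $r\ge1$ and $k\ge3$, its treewidth is at most $2k-3$.*

*Proof.* Each class is alive during a cyclic interval. Call a time *crowded* if two tokens occupy the same class. If no time is crowded, then $\rho$ is trivial, so $\Gamma/\rho$ has maximum degree at most two and treewidth at most two. Otherwise, cut the time circle at a crowded time. Let $U$ be the set of at most $k-1$ classes alive at that time.

A stay that is alive at no crowded time forms a class by itself. So $\Gamma/\rho$ is a subdivision of the following multigraph, in which loops are allowed. For consecutive crowded times $s<s'$, each token that moves between them contributes one edge, from its class at time $s$ to its class at time $s'$. Subdivision preserves any treewidth bound that is at least two, so it suffices to decompose this multigraph.

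Let $X$ and $X'$ be the sets of classes alive at $s$ and $s'$. If $s'=s+1$, use the single bag $X\cup X'$, which has size at most $k$.

Otherwise, move the tokens directly from their old classes to their new ones, one at a time. Begin with two tokens that share a class at $s'$. For each move, form a bag from the currently occupied classes and the target class. Every bag has size at most $k$:

- Before the first move, at most $k-1$ classes are occupied.
- The target of the second move is already occupied.
- From then on, two tokens share a class.

A class in $X\setminus X'$ occurs in an initial stretch of these bags, and a class in $X'\setminus X$ occurs in a final stretch. A class in $(X\cap X')\setminus U$ is alive throughout $[s,s']$. Consider the token that holds it at time $s+1$. This token cannot have just entered, and it cannot leave by time $s'$, since either event would require a crowded time strictly between $s$ and $s'$. So this class occurs in all these bags.

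Concatenate the bags over all intervals and add $U$ to each. This gives a path decomposition with bags of size at most $2k-1$. If some token never moves, its class lies in $U$ and was already in every bag. The bags then have size at most $2k-2$. ∎

By (3) and Lemma A.11, $(2k-2)$-FWL determines all spectral moments of $G^{\{k\}}$. It also determines $|V_G|$, and hence it determines the spectrum.

**The lower bound.** Let $k\ge3$, $q=k-1$ and $n=3q$. Take positions $v_i$ for $i\in\mathbb Z_n$, and define a scheme with $n$ phases. At the start of phase $i$, there are $q$ ordinary tokens on $v_i,\dots,v_{i+q-1}$ and one extra token on $v_i$. The extra token visits each of $v_{i+1},\dots,v_{i+q-1}$, returning to $v_i$ each time, and then moves to $v_{i+1}$. Finally, the ordinary token on $v_i$ moves to $v_{i+q}$.

Each token returns to its starting position after at least three moves. So $\Gamma$ is a disjoint union of $k$ cycles, and the scheme occurs in the graph $\Gamma$ itself.

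Let $\rho$ group the stays by position. Each position has exactly one ordinary stay, which overlaps every stay of the extra token at that position. Hence $\rho$ appears in (3). The simple graph underlying $\Gamma/\rho$ has the edges $v_iv_{i+j}$ for $1\le j\le q$. It is $2q$-regular, so its treewidth is at least $2q=2k-2$.

By Lemma A.11, every term of (3) with this underlying graph has $r=0$. All such terms therefore have the same sign $(-1)^{\ell-n}$ and cannot cancel. Lemma A.3 and Neuen's theorem show that $(2k-3)$-FWL does not determine this moment.

For $k=2$, the graphs $C_6$ and $C_3\sqcup C_3$ are 1-FWL-equivalent. The second token graph of the former is bipartite, while that of the latter contains a triangle. Their spectra therefore differ. ∎
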